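# Bounded Integer Programs and Cutting-Plane Procedures That Tolerate Deeper Cuts

Claude

*Autonomous unpublished manuscript*

**Summary:** Blair observed that finiteness proofs for cutting-plane procedures may fail when deeper cuts are used, and asked in what sense a cut makes a polytope simpler. For bounded pure integer programs in n variables we give a procedure which adds one Chvátal–Gomory cut per step, computed in polynomial time from the current basis and the bounds. It reaches the integer hull even if an opponent chooses the extreme points and adds arbitrary valid rational inequalities. The measure of simplicity is a lexicographically ordered vector of n+1 natural numbers.

No procedure using Chvátal–Gomory cuts can do with fewer than n−3 such numbers. On zero-one programs the opponent can keep every such procedure running for an Ackermannian number of steps. With one continuous variable, the opponent can prevent termination of every procedure that uses split cuts.

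## Introduction

Let P be a rational polytope contained in the box B = [0,R]ⁿ, where R is a positive integer, and let S = P ∩ ℤⁿ. We call an affine function f(x) = f₀ + f₁x₁ + … + fₙxₙ a *form*, and say that it is *integral* if all the fᵢ are integers. If t is integral and

(1) t(x) < 1 for all x ∈ Q,

then t ≤ 0 holds at every integer point of Q. This inequality is a Chvátal–Gomory cut, or *CG cut*, for Q [3, 10]. We are concerned with obtaining conv(S) by adding such cuts one at a time, each removing a fractional extreme point of the current polytope.

Gomory [10] proved that an optimal integer point can be found in finitely many steps if the point removed is always the lexicographic optimum. Later versions [11, 15] change the way in which the linear programs are solved, but the method still selects the extreme point by optimization. For facial disjunctive programs, Jeroslow [12] obtained the convex hull of the feasible set with the extreme points chosen arbitrarily. Blair [2] allowed the disjunction to be chosen arbitrarily as well.

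Blair's proof attaches to the history of the computation a vector of n+1 natural numbers which decreases lexicographically. He pointed out that this proof, like Jeroslow's, can break down if cuts deeper than the prescribed ones are used. He asked for a better account of what it means for one polytope to be simpler than another.

We study both questions in a model where an opponent chooses the extreme point and may also add valid inequalities before each step. Deepening the previous cut is a special case. So is calling other cut generators, or changing the objective function between steps. The results are as follows.

* For bounded pure integer programs there is a procedure using CG cuts which always terminates. It decreases a vector C(Q) ∈ ℕⁿ⁺¹ which depends only on the polytope, and which additional cuts cannot increase. If the given and the added inequalities have φ-bit coefficients, the number of steps is O(φⁿ) for fixed n and R (Theorem 1).
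* This is close to best possible for CG cuts. In the unit cube every procedure can be forced to take Ω(φⁿ⁻³) steps, and every such vector needs at least n−3 components. If the number of digits in the added inequalities may grow linearly with the step number, the worst case has no primitive recursive bound in n (Theorem 2).
* Termination cannot be guaranteed with CG cuts derived from the basis alone. For mixed zero-one programs it cannot be guaranteed with split cuts, or with cuts from any disjunctions of fewer than 2^(p−2) terms on the p binary variables (Theorems 3 and 4).

We use the decomposition of a vector by repeated Diophantine approximation due to Frank and Tardos [9]. Dadush and Tiwari [5] applied it to reduce the coefficients of branching proofs. Diophantine approximation also underlies the closest finiteness theorems, which say that finitely many cuts define the CG closure of a nonrational polytope [7] or of a compact convex set [4]. Our measure of simplicity rests on Dickson's lemma [6], which has been applied to closures in [1]. The long sequences used in Theorem 2 are standard [8, 14].

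## Preliminary Analysis

For a form f let |f| be the largest absolute value of its n+1 coefficients. With ρ = 1 + nR we have

(2) |f(x)| ≤ ρ|f| for x ∈ B.

Polytopes are described by inequalities ℓ ≤ 0 with ℓ integral. A *basis* at an extreme point z consists of n inequalities of the description which are tight at z and have linearly independent normals.

A *run* starts from P. Step k has three parts.

(i) The opponent adds finitely many inequalities valid for S, possibly none. The result is Q_k.

(ii) The opponent chooses an extreme point z_k ∉ S of Q_k and a basis at z_k.

(iii) The procedure adds a cut t_k ≤ 0 with t_k(z_k) > 0.

The run can be continued unless the polytope has become conv(S). A procedure is *robustly convergent* if it has no infinite run. In the lower bounds the procedure may use the whole history and any amount of computation.

Put

(3) η = 1/((n+10)ρ),  E = 2^((n+1)²) η^(−(n+2)).

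Let 𝓔 be the finite set of rational forms e with |e| ≤ E whose coefficients have a common denominator at most Eⁿ.

We need the following result of Lenstra, Lenstra and Lovász [13, Proposition 1.39]. Given rationals a₁, …, a_r and a rational 0 < η < 1, one can find in polynomial time integers p₁, …, p_r, q with |qaᵢ − pᵢ| ≤ η and 1 ≤ q ≤ 2^(r(r+1)/4) η^(−r). For r = n+1 this gives q ≤ ηE.

The next lemma is the decomposition of [9], stopped early so that no multiplier is less than 1.

**Lemma 1:** A nonzero integral form ℓ can be written in polynomial time as

(4) ℓ = α₁e₁ + … + α_m e_m,  m ≤ n+1,

with e_j ∈ 𝓔 and 1 ≤ α_j ≤ |ℓ|. The forms e₁, …, e_(m−1) are integral, and either e_m is integral or α_m = 1. Moreover

(5) |ℓ − (α₁e₁ + … + α_j e_j)| ≤ ηα_j for 1 ≤ j ≤ m,

(6) α_(j−1)/α_j ≥ max(1,|e_j|)/η for 2 ≤ j ≤ m.

**Proof:** Start with w₁ = ℓ. If w_j = 0, stop with m = j−1. If 0 < |w_j| ≤ E, put e_j = w_j and α_j = 1, and stop with m = j. Otherwise find an integer 1 ≤ q ≤ ηE and an integral form e_j with

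| q·w_j/|w_j| − e_j | ≤ η,

and put α_j = |w_j|/q and w_(j+1) = w_j − α_j e_j.

In this last case α_j ≥ 1/η and |w_(j+1)| ≤ ηα_j, which gives (5). Since η < 1, the form e_j has coefficient 0 wherever w_j does. It has coefficient ±q wherever w_j has coefficient ±|w_j|. Hence |e_j| = q, and w_(j+1) has fewer nonzero coefficients than w_j. So m ≤ n+1. Passing from w_j to w_(j+1) multiplies the common denominator by at most q, so every e_j lies in 𝓔.

In all cases α_j|e_j| = |w_j|, and for j ≥ 2 this is at most ηα_(j−1). This proves (6) when |e_j| ≥ 1. If |e_j| < 1, then α_j = 1 and (6) follows from α_(j−1) ≥ 1/η. Finally, the α_j decrease and α₁ ≤ |ℓ|. Q.E.D.

We also need a way of measuring subsets of ℕʳ, where ℕ = {0,1,2,…} and 0 ≤ r ≤ n. A set D ⊂ ℕʳ is a *lower set* if v ∈ D implies v′ ∈ D for every v′ ∈ ℕʳ with v′ ≤ v coordinatewise. A *flat* of dimension i is obtained by fixing r−i coordinates and letting the others range over ℕ. A flat contained in D is *maximal* if no larger flat is contained in D. Let cᵢ(D) be the number of maximal flats of dimension i, and put

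(7) c(D) = (cₙ(D), …, c₀(D)).

**Lemma 2:** For a lower set D the numbers cᵢ(D) are finite. If D′ is a lower set properly contained in D, then c(D′) is lexicographically smaller than c(D).

**Proof:** Suppose infinitely many maximal flats have the same free coordinates. Pass to a sequence of distinct ones along which each fixed coordinate is constant or strictly increasing. Some coordinate increases. Since D is a lower set, freeing the increasing coordinates gives a larger flat in D, a contradiction.

Next let i be the largest dimension of a flat F contained in D but not in D′. The two sets contain the same flats of dimension greater than i, so their counts agree in those dimensions. It also follows that every maximal flat of D′ of dimension i is maximal in D, and that F is maximal in D. Hence cᵢ(D′) < cᵢ(D). Q.E.D.

## A Procedure Based on Single Inequalities

Informally, we take an inequality which is tight at z and tilt it slightly. Lemma 1 separates the inequality into parts of different orders of magnitude, and we reduce one of the ratios between successive parts by a fixed proportion. The bounds on the variables keep the result a CG cut. The fixed proportion prevents nearly the same ratios from being used twice.

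A *chain* of length j ≤ n+1 consists of forms e₁, …, e_j ∈ 𝓔 and real numbers μ₂, …, μ_j with μᵢ ≥ max(1,|eᵢ|)/η. It determines the forms

(8) s₀ = 0,  sᵢ = eᵢ + μᵢs_(i−1).

Here and below, terms containing s₀ are zero, so μ₁ need not be defined. Put δᵢ = 2η/max(1,|eᵢ|) and δ = 2η/E. Then

(9) δ ≤ δᵢ ≤ 1/8,  δᵢ|eᵢ| ≤ 2η,  and δᵢμᵢ ≥ 2 for i ≥ 2.

The chain *detects* the point z if

(10) sᵢ(z) ≤ δᵢμᵢs_(i−1)(z) for 1 ≤ i < j,

(11) s_j(z) > δ_jμ_j s_(j−1)(z).

A *tilt* of the chain is any form

(12) t = e_j + (1 − 4δ_j)μ_j s_(j−1) + Σ_(i<j) θᵢsᵢ,  0 ≤ θᵢ ≤ 1.

Let ε = (δ/3)ⁿ⁺¹. The following lemma is the source of robustness. It does not refer to the polytope or to the history of the run.

**Lemma 3:** Suppose the chain (e,μ) detects z. Let (e,μ′) be a chain with the same forms and with μ′ᵢ ≤ (1+ε)μᵢ for all i. Then every tilt t′ of (e,μ′) satisfies t′(z) > 0.

**Proof:** For j = 1 this is (11), so let j ≥ 2. Put aᵢ = −sᵢ(z) for i < j. By (9) and (10), a₁ ≥ 0 and

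(13) aᵢ ≥ δᵢμᵢa_(i−1) ≥ 2a_(i−1) for 2 ≤ i < j.

Let s′ᵢ be the forms (8) of the second chain, and put εᵢ = ε(3/δ)ⁱ. For i ≤ n we have ε ≤ εᵢ ≤ δ/3, and therefore (1+ε)(1+εᵢ) ≤ 1 + 3εᵢ. We claim that

(14) s′ᵢ(z) ≥ −(1+εᵢ)aᵢ for i < j.

This holds for i = 1 because s′₁ = s₁. If it holds for i−1, then

s′ᵢ(z) ≥ eᵢ(z) − (1 + 3ε_(i−1))μᵢa_(i−1) = −aᵢ − 3ε_(i−1)μᵢa_(i−1).

By (13), μᵢa_(i−1) ≤ aᵢ/δ, and (14) follows.

Now substitute (14) in (12). For the middle term we have

(1 − 4δ_j)(1+ε)(1+ε_(j−1)) ≤ (1 − 4δ_j)(1+δ) ≤ 1 − 3δ_j.

For the sum, (13) and (9) give

Σ_(i<j) (1+εᵢ)aᵢ ≤ 4a_(j−1) ≤ 2δ_jμ_j a_(j−1).

Hence

t′(z) ≥ e_j(z) − (1 − δ_j)μ_j a_(j−1) = s_j(z) − δ_jμ_j s_(j−1)(z),

which is positive by (11). Q.E.D.

Given the decomposition (4) of ℓ, put μᵢ = α_(i−1)/αᵢ. By (6), each initial segment e₁, …, e_j with these numbers is a chain. We call these the *chains of ℓ*. Their forms are sᵢ = (α₁e₁ + … + αᵢeᵢ)/αᵢ, so by (5)

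(15) |sᵢ − ℓ/αᵢ| ≤ η,  and s_m = ℓ/α_m.

**Lemma 4:** Each chain of ℓ has an integral tilt t, computable in polynomial time. It satisfies |t| ≤ |ℓ|, and t < 1 on {x ∈ B : ℓ(x) ≤ 0}.

**Proof:** Let the chain have length j, and let V be the real span of the integral forms e₁, …, e_(j−1). The set e_j + V contains an integral form u. We may take u = e_j if e_j is integral. Otherwise j = m and α_m = 1, and we take u = ℓ.

The form (12) is u plus a real combination of e₁, …, e_(j−1). Each sᵢ is eᵢ plus a combination of earlier e's. So we can choose θ_(j−1), …, θ₁ in [0,1), in that order, to make all coefficients of this combination integers. Then t is integral.

Rewrite (12) as

t = (1 − 4δ_j)s_j + 4δ_j e_j + Σ_(i<j) θᵢsᵢ.

By (9) and (15), t = λℓ + r, where

λ = (1 − 4δ_j)/α_j + Σ_(i<j) θᵢ/αᵢ,  |r| ≤ (n+9)η < 1/ρ.

For j ≥ 2 the sum in λ is at most 2/α_(j−1) = 2/(μ_jα_j) ≤ δ_j/α_j. So in all cases 0 < λ ≤ 1. By (2), t < 1 at every point of B where ℓ ≤ 0. Also |t| < |ℓ| + 1, and both |t| and |ℓ| are integers. Q.E.D.

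We can now define the procedure A. It receives a basis ℓ₁, …, ℓₙ at a fractional extreme point z and decomposes each ℓᵢ by Lemma 1.

*Ordinary step.* If a chain of some ℓᵢ detects z, add the integral tilt of that chain. It is a CG cut by Lemma 4. It removes z by Lemma 3, applied with μ′ = μ.

*Exceptional step.* Otherwise add Gomory's fractional cut from any fractional coordinate z_h. That is, write x_h = z_h + Σβᵢℓᵢ(x) and take

(16) t = x_h − ⌊z_h⌋ − Σ⌊βᵢ⌋ℓᵢ = {z_h} + Σ{βᵢ}ℓᵢ,

where braces denote fractional parts. This is a CG cut which removes z, and |t| ≤ (n+1)·max|ℓᵢ|.

Call a point *special* if it is the only common zero of some n members of 𝓔. The number N of special points is at most |𝓔|ⁿ.

**Lemma 5:** At an exceptional step, z is special.

**Proof:** Let ℓ be a member of the basis. No chain of ℓ detects z, so the inequality in (10) holds for every i ≤ m. As in (13), the numbers −sᵢ(z) are nonnegative and nondecreasing. The last one is −ℓ(z)/α_m = 0. Hence all the sᵢ, and therefore all the eᵢ, vanish at z.

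Thus each member of the basis is a linear combination of forms in 𝓔 which vanish at z. Some n of these forms have independent normals. Q.E.D.

## The Convergence Theorem

**Theorem 1:** For given n and R there is a function C from polytopes in B to ℕⁿ⁺¹, ordered lexicographically, such that

(17) Q′ ⊂ Q implies C(Q′) ≤ C(Q);

(18) C(Q ∩ {t ≤ 0}) < C(Q) whenever A produces t at a fractional extreme point of Q.

Hence A is robustly convergent for every rational polytope P ⊂ B. Each step adds one CG cut and takes time polynomial in n, log R and the encoding length of the basis.

Suppose in addition that the inequalities of P and those added by the opponent satisfy |ℓ| ≤ 2^φ, where φ ≥ 1. Then a run has at most 2^π·φⁿ steps, where π is bounded by a polynomial in n and log R.

**Proof:** The *type* of a chain is τ = (e₁, …, e_j). There are at most (n+1)|𝓔|ⁿ⁺¹ types. The *index* of the chain is the vector v ∈ ℕ^(j−1) with entries

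vᵢ = ⌊log μᵢ / log(1+ε)⌋,  2 ≤ i ≤ j.

Let D_τ(Q) be the smallest lower set containing the indices of all chains of type τ which detect some point of Q. Let σ(Q) be the number of special points in Q. Define

(19) C(Q) = (0, …, 0, σ(Q)) + Σ_τ c(D_τ(Q)).

When Q shrinks, neither σ(Q) nor any D_τ(Q) can grow. So (17) follows from Lemma 2.

An exceptional step decreases σ, by Lemma 5. Suppose an ordinary step adds the tilt t of a chain (e,μ′) with type τ and index v′. Then v′ ∈ D_τ(Q). If a chain (e,μ) has index v ≥ v′, then

μ′ᵢ < (1+ε)^(v′ᵢ+1) ≤ (1+ε)μᵢ.

By Lemma 3, every point detected by (e,μ) is removed by the cut. Therefore

(20) v′ ∉ D_τ(Q ∩ {t ≤ 0}).

Lemma 2 now gives (18). Since the lexicographic order on ℕⁿ⁺¹ is a well ordering, every run is finite. The time bound follows from Lemmas 1 and 4.

It remains to count steps. There are at most N exceptional steps. By Lemma 4, an ordinary step does not increase the largest coefficient in the description. So throughout the run all inequalities satisfy |ℓ| ≤ 2^φ(n+1)^N. Each chain used has μᵢ ≤ α₁ ≤ |ℓ|. The entries of its index are therefore at most (φ + nN)/ε.

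By (20), no type and index occur together twice. The number of steps is thus at most

(21) N + (n+1)|𝓔|ⁿ⁺¹(1 + (φ + nN)/ε)ⁿ.

The logarithms of N, |𝓔| and 1/ε are polynomially bounded in n and log R. Q.E.D.

In particular, if the opponent adds nothing, we obtain the analogue of Jeroslow's theorem for CG cuts, with a singly exponential bound on the number of steps.

## An Example of Slow Convergence

One might hope to replace (19) by a single natural number, for instance by drawing all cuts from a finite list fixed in advance. We show that this is impossible for CG cuts, and that almost all the components of (19) are needed.

Let d ≥ 1, n = d+3 and K = 128d. For an integer c ≥ 1, let P_c consist of the points (x,y) ∈ [0,1]^d × [0,1]³ with

(22) y₁ + y₂ + y₃ ≤ 1 + K^(c+1)(x₁ + … + x_d).

The set S consists of the zero-one points for which x ≠ 0 or y₁ + y₂ + y₃ ≤ 1.

*If the opponent adds no inequalities, four CG cuts suffice, however the extreme points are chosen.* To see this, put X = Σxᵢ and consider

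(23) y_j + y_l ≤ 1 + X (1 ≤ j < l ≤ 3),  y₁ + y₂ + y₃ ≤ 1 + 2X.

These inequalities and the bounds describe conv(S). Indeed, if X ≥ 1, then x is a convex combination of nonzero zero-one vectors, and y is unrestricted. If X < 1, the inequalities give Σ max(y_j − X, 0) ≤ 1 − X. The point is then a convex combination of a point of conv(S) with x = 0, taken with weight 1−X, and points in which x is a unit vector.

The first three inequalities of (23) are CG cuts for P_c. Every fractional extreme point of P_c violates one of them, since it has y integral, Σy_j ≥ 2 and 0 < X < 1. Once one of them has been added, say y₁ + y₂ ≤ 1 + X, we have Σy_j − 1 − 2X ≤ y₃ − X ≤ 1. Equality throughout would contradict (22), so the fourth inequality is then a CG cut too. Thus at every step we can add a violated member of (23).

Define F₀(k) = k+1, and let F_(i+1)(k) be the result of applying Fᵢ to k a total of k+1 times. The function i ↦ Fᵢ(1) is a version of Ackermann's function and has no primitive recursive bound. We have F₃(1) = 2047, and F₄(1) exceeds a tower of 2000 twos.

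**Theorem 2:** Consider any procedure which adds one CG cut per step.

(a) On P_c the opponent can force at least (c+1)^d − 1 steps, adding n inequalities per step, each with |ℓ| ≤ K^(c+2). For fixed n this is Ω(φⁿ⁻³) steps with φ-bit coefficients.

(b) On P₂ the opponent can force at least F_(d−1)(1) steps, adding at step k only n inequalities, each with |ℓ| ≤ K^(k+2).

(c) Suppose a function from rational polytopes in [0,1]ⁿ to ℕʳ, ordered lexicographically, satisfies (17) and (18) for this procedure. Then r ≥ n−3.

**Proof:** Put v⁰ = (c, …, c) ∈ ℕ^d. We show that the opponent can follow any lexicographically decreasing sequence v⁰, v¹, v², … in ℕ^d, making one step for each term after v⁰. Put Mᵢᵏ = K^(vᵢᵏ+1), and define two subsets of the cube:

(24) U_k = {(x,y) : Mᵢᵏxᵢ ≥ 8 for some i},

(25) W_k = {(x,y) : Mᵢᵏxᵢ ≥ 1/(16d) for every i}.

If l < k, then Mᵢˡ ≥ K·Mᵢᵏ for some i. Hence W_k ⊂ U_l. Also U₀ ⊂ P_c.

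We prove by induction that all inequalities added at step k, by either side, hold on U_k. The induction hypothesis implies that the polytope before step k contains W_k. Write Mᵢ for Mᵢᵏ.

*The opponent's move.* Let z = (x°,y°), where x°ᵢ = 1/(4dMᵢ) and y° = (½,½,½). Let f₁, …, fₙ be the forms

y_j − ½ (j = 1,2,3),  1/(4d) − Mᵢxᵢ (i = 1, …, d).

They vanish at z, have independent normals, and are at most ½ on the cube. Their sum is h = Σy_j − 5/4 − ΣMᵢxᵢ. The opponent adds

(26) 4d(2h + f_j) ≤ 0,  j = 1, …, n.

These forms are integral, with coefficients at most 12d·max Mᵢ in absolute value. The inequalities hold at each point of the cube which satisfies

(27) y₁ + y₂ + y₃ ≤ 1 + ΣMᵢxᵢ,

because h ≤ −¼ there. In particular they hold on S and on U_k. They have independent normals and are tight at z ∈ W_k. So z is an extreme point of Q_k, and the opponent chooses it.

*The reply.* Write the procedure's cut as t(x,y) = ψ(y) − a·x ≤ 0, with ψ and a integral. Let Ψ be the maximum of ψ on [0,1]³, attained at a zero-one vector y*. Since y* together with any unit vector x lies in S, we have aᵢ ≥ Ψ for every i.

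If Ψ ≤ 0, then a·x° ≥ ΨΣx°ᵢ ≥ Ψ, contradicting t(z) > 0. Thus Ψ ≥ 1, every aᵢ is positive, and

(28) 0 < a·x° < ψ(y°) ≤ Ψ.

Suppose Ψ = 1. Then ψ(y°) = 1 − ½(|ψ₁| + |ψ₂| + |ψ₃|) is positive, so ψ involves at most one variable. It therefore takes the value 1 at a zero-one vector y with Σy_j ≤ 1. The cut would remove (0,y) ∈ S. Hence Ψ ≥ 2.

Fix i, and consider the point with

y = y*,  xᵢ = 2/Mᵢ,  x_l = x°_l/4 for l ≠ i.

It lies in W_k and satisfies (27), so it lies in Q_k. Applying (1) at this point and using (28), we obtain

Ψ − 2aᵢ/Mᵢ − Ψ/4 < 1 ≤ Ψ/2.

Thus aᵢ > ΨMᵢ/8 for every i. It follows that a·x ≥ Ψ on U_k, so the cut holds on U_k. This completes the induction.

For (a), list {0, …, c}^d in decreasing lexicographic order.

For (b), take c = 2 and v¹ = (1,0,…,0). Obtain vᵏ⁺¹ from vᵏ by decreasing the last nonzero entry by 1 and setting all later entries to k+1. The entries of vᵏ are at most k for k ≥ 1, which gives the bound on the coefficients.

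We claim that if vᵏ ends in a positive entry b followed by i zeros, then the same vector with b replaced by b−1 occurs at a step numbered at least Fᵢ(k). This is clear for i = 0. With i+1 zeros, the entry following b is reset to k+1 and must then be reduced k+1 times. By induction this lasts at least until step F_(i+1)(k). Taking k = 1 and i = d−1 proves (b).

For (c), let C be the given function, and identify ℕʳ with the ordinals below ω^r. Put o(v) = ω^(d−1)v₁ + … + v_d. We claim that after the opponent has followed a sequence ending in v, the resulting polytope has C ≥ o(v).

The proof is by transfinite induction on o(v). The opponent can continue with any lexicographically smaller v′. By (17) and (18), doing so strictly decreases C, and by induction the new value is at least o(v′). So the present value exceeds every ordinal below o(v), as claimed. In particular C(P₁) ≥ ω^(d−1), which requires r ≥ d. Q.E.D.

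For example, (22) with d = 5 and c = 2 is a zero-one program with eight variables and one constraint. Four CG cuts give its integer hull if no other inequalities are added. With the additional valid inequalities (26), every procedure using CG cuts takes more steps than a tower of 2000 twos.

## Two Examples of Non-Convergence

Procedure A uses the bounds as well as the basis. The basis alone is not enough. The CG cuts for the cone defined by a basis include Gomory's fractional cuts from all rows of the tableau and from all integer combinations of rows.

**Theorem 3:** On P = [¼,¾]², no procedure whose cuts are CG cuts for the cone of the current basis is robustly convergent.

**Proof:** Here S is empty, so every inequality is valid. Let o be the center of P, and let ξ be a unit vector of irrational slope. Put

H(γ) = {x ∈ P : ξ·(x − o) ≤ γ}.

Suppose the current polytope contains H(γ), where 0 < γ < ¼, and put κ = γ/6. There is an open arc of unit vectors containing ξ, all within distance κ of ξ, which contains the direction of no integer vector of length at most 1/κ.

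The opponent chooses a rational z ∈ P with γ − κ < ξ·(z − o) < γ. It adds two independent rational inequalities which are tight at z and whose outer normals have directions in this arc. These form the basis.

A CG cut for this cone which removes z has the form a·x ≤ b, with b > a·z − 1 and with the direction ν of a in the arc. So it holds wherever ν·(x − z) ≤ −κ. Since P has diameter less than 1, every x ∈ H(γ − 3κ) satisfies

ν·(x − z) ≤ ξ·(x − z) + κ ≤ −κ.

Thus the new polytope contains H(γ/2), and the opponent can go on forever. Q.E.D.

Our last example shows that Theorem 1 does not extend to the usual cuts for mixed problems. Let p ≥ 4, let x₁, …, x_p be zero-one variables, and let y be continuous. Put

(29) P = {(x,y) ∈ [0,1]^p × [0,1] : y ≤ 2Σ min(xᵢ, 1 − xᵢ)}.

The feasible set is S = {0,1}^p × {0}. A *disjunction with m terms* is a family of convex sets T₁, …, T_m ⊂ ℝ^p covering {0,1}^p. A cut for Q from this disjunction is an inequality valid for every Q ∩ (T_j × ℝ). The case m = 2 includes all split cuts, among them the cuts from the facial disjunctions "xᵢ = 0 or xᵢ = 1" of [2, 12].

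**Theorem 4:** Consider any procedure on (29) whose cuts come from disjunctions with fewer than 2^(p−2) terms. The opponent can force an infinite run in which each z_k is the unique maximizer of y on Q_k and has y > ½.

**Proof:** Write w = x − (½, …, ½). Put γ_k = ½ + 2^(−k) and κ_k = 2^(−k−1)/(p+1), so that γ_(k+1) = γ_k − (p+1)κ_k. Suppose the polytope before step k contains P ∩ {y ≤ γ_k}. This is true for k = 1.

The opponent adds the 2p inequalities

(30) y ≤ γ_k − 2κ_k‖w‖_∞,

which are valid for S. The unique maximizer of y is now the point z_k with w = 0 and y = γ_k.

Let the reply be βy + a·w ≤ b. Validity for S gives b ≥ 0. Since z_k is removed, β > 0. We may take β = 1, and then b < γ_k.

At least 2^(p−2) zero-one points satisfy a·w ≥ ‖a‖_∞/2. To see this, give a coordinate with largest |aᵢ| the favorable value. The remaining coordinates contribute a nonnegative amount for at least half of their settings.

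Two of these points lie in the same term of the disjunction, and so does their midpoint x̄. Some coordinate of x̄ is ½, so (x̄, γ_k − κ_k) ∈ Q_k. The cut holds at this point, whence

γ_k − κ_k + ‖a‖_∞/2 ≤ b < γ_k.

Thus b ≥ γ_k − κ_k and ‖a‖_∞ < 2κ_k. On the cube we then have a·w ≤ pκ_k, so the cut holds on P ∩ {y ≤ γ_(k+1)}. So does (30), and the induction continues. Q.E.D.

## Concluding Remarks

For CG cuts on bounded pure integer programs, a measure of simplicity that tolerates deeper cuts exists, and it is essentially a lexicographic vector with one component per variable. We have not determined the least number of components. It lies between n−3 and n+1. Likewise, the best exponent of φ lies between n−3 and n.

The negative results use the opponent's freedom to add several inequalities at each step. They do not settle the case in which the opponent may only replace each cut by one deeper cut. Theorem 2 also uses the free choice of extreme points, and it concerns CG cuts only. All the inequalities (23) follow from the single split X ≤ 0 or X ≥ 1. Since CG cuts are split cuts, robust convergence with split cuts is possible in the pure integer case. We do not know how many steps it requires.

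Finally, A is a theoretical procedure. Its steps are polynomial in the size of the current basis. Ordinary steps never enlarge the coefficients, but exceptional steps may, and our bound on their number is exponential. It would be of interest to know whether a robustly convergent procedure using CG cuts can keep the length of its coefficients polynomial in n, log R and φ.
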